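# A Feasible Sequential Linear Equation Method for Piecewise Smooth Inequality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a feasible descent method for inequality constrained optimization in $\mathbb R^n$ whose subproblems are linear systems of order at most $n+1$. The objective and the constraints may be arbitrary continuous selections of finitely many unknown functions with locally Lipschitz gradients. An evaluation reveals the gradient and a generalized Hessian of one active piece. From a strictly feasible starting point with a bounded level set, every accumulation point is a Fritz John point. Suppose that at one accumulation point the Mangasarian–Fromovitz constraint qualification and quadratic growth hold and the gradients of the pieces are semismooth. Then the whole sequence converges Q-superlinearly, and Q-quadratically if these gradients are strongly semismooth. Linear independence, strict complementarity, a max-type structure, and knowledge of the optimal value are not needed. In the strongly semismooth case, accuracy $\tau$ costs $O(n\log\log(1/\tau))$ evaluations and linear systems, plus a problem-dependent constant. The leading factor does not depend on the number of constraints or pieces, and the number of evaluations is optimal, up to an absolute factor, among deterministic methods using the same information.

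**Key words.** sequential linear equation algorithm, feasible method, piecewise smooth function, quadratic growth, global convergence, superlinear convergence

**AMS subject classifications.** 90C30, 65K10, 49J52

## 1. Introduction

This paper concerns the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are continuous. Put $G:=\max_i g_i$ and $\mathcal F:=\{x\mid G(x)\le0\}$. A point is *strictly feasible* if $G(x)<0$. Two hypotheses are in force throughout.

*Assumption A1.* A strictly feasible point $x^1$ is given, and $\{x\in\mathcal F\mid f(x)\le f(x^1)\}$ is bounded.

*Assumption A2.* Each $\varphi\in\{f,G\}$ has a finite family of *pieces* $p:\mathbb R^n\to\mathbb R$ with locally Lipschitz gradients. At every $y$, one piece $p$ with $p(y)=\varphi(y)$ is *designated*. An *evaluation* of $\varphi$ at $y$ returns $\varphi(y)$, $\nabla p(y)$, and a symmetric matrix $H_\varphi(y)$ that stands for the Hessian of $p$. It does not say which piece was designated.

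Smooth problems satisfy A2, with the $g_i$ as the pieces of $G$. So do problems built from $C^2$ functions by finitely many sums, products, compositions, maxima, and minima. A continuous selection of finitely many locally Lipschitz functions is locally Lipschitz [19, section 4.1], so $f$ and $G$ have this property.

Let $\mathcal P_\varphi(x)$ be the set of pieces of $\varphi$ that are designated somewhere in every neighborhood of $x$. Near $x$ no other piece is designated, and $p(x)=\varphi(x)$ for all $p\in\mathcal P_\varphi(x)$. For $x\in\mathcal F$ let $\Gamma_\varphi(x):=\{\nabla p(x)\mid p\in\mathcal P_\varphi(x)\}$, except that $\Gamma_G(x):=\emptyset$ if $G(x)<0$. We call $x$ a *Fritz John point* if

$$0\in\operatorname{conv}\big(\Gamma_f(x)\cup\Gamma_G(x)\big),\tag{1.1}$$

and a *KKT point* if $0\in\operatorname{conv}\Gamma_f(x)+\operatorname{cone}\Gamma_G(x)$. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at $x$ if $0\notin\operatorname{conv}\Gamma_G(x)$. Under MFCQ, a Fritz John point is a KKT point. For smooth problems these two optimality conditions imply the classical ones, and the classical MFCQ implies the one just defined.

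Feasible methods that solve linear systems instead of quadratic programs were developed by Panier, Tits, and Herskovits [17] and by Qi and Qi [18]. Our starting point is the method of Yang, Li, and Qi [22]. For $C^2$ data they prove global convergence under the linear independence constraint qualification (LICQ). They obtain Q-superlinear or Q-quadratic convergence when strict complementarity and second order sufficiency also hold and the Hessian approximations are accurate enough. They ask how strict complementarity can be removed. Chen, Wang, and He [4] removed it, under LICQ and the strong second order sufficient condition. The local feasible method of Facchinei and Lazzari [6] allows an objective with a semismooth gradient, under regularity conditions of the same kind.

More degeneracy has been handled by methods that do not maintain feasibility. Izmailov and Solodov [11] and Wright [21] obtain fast local convergence for smooth problems near a multiplier that satisfies a second order sufficient condition. Anitescu [1, 2] needs only MFCQ and quadratic growth, but his superlinear method solves possibly nonconvex quadratically constrained subproblems.

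Less is known when the data are nonsmooth and their structure is hidden. Fendl and Schichl [7] give a globally convergent feasible second order bundle method. For unconstrained problems, Lewis and Wylie [12] prove local multistep quadratic convergence for a finite maximum of smooth functions. They require affine independence, strict complementarity, second order sufficiency, and an initial bundle containing every active piece. Charisopoulos and Davis [3] obtain superlinear convergence with linear systems when the growth is linear and the optimal value is known. The closest result in terms of hypotheses is that of Gebken and Ulbrich [8, 9]. Under a growth condition, which may be weaker than quadratic, they obtain local R-superlinear convergence for unconstrained finite maxima of sufficiently smooth functions. Their subproblems are nonconvex and are solved globally, and the bound on their number per step is the number of pieces.

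We show that the global, Q-superlinear, and Q-quadratic convergence properties of [22] can be attained with linear systems for piecewise smooth problems, with MFCQ and quadratic growth as the only regularity conditions on the solution. The proposed algorithm has the following properties.

- The objective decreases along the iterates and is evaluated only at strictly feasible points.
- Every accumulation point is a Fritz John point, and a KKT point if MFCQ holds there (Theorem 3.2).
- If MFCQ, quadratic growth, and a semismoothness condition hold at one accumulation point (Assumptions A3–A5), the whole sequence converges to it Q-superlinearly. Under the strong form of the semismoothness condition, the rate is Q-quadratic (Theorem 4.7).
- In the latter case, accuracy $\tau$ is reached within $(36n+57)\log_2\log(1/\tau)+O(1)$ evaluations, unsuccessful ones included (Theorem 4.8). Every deterministic method needs $n\log_3\log(1/\tau)-O(1)$ evaluations on some such problem (Proposition 5.1).

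To our knowledge, no earlier feasible method attains these rates for this class. The generality has a price. Where the hypotheses of [22] hold, that method is cheaper: it solves five linear systems per iteration, while each of our cycles solves $O(n)$. It also admits a single quasi-Newton approximation of the Lagrangian Hessian, while we use second order information on the individual pieces that we meet.

Section 2 states the algorithm and shows that it is well defined. Sections 3 and 4 treat global and superlinear convergence. Section 5 gives an example and the lower bound, and section 6 concludes.

As for notation, $\|\cdot\|$ is the Euclidean norm, $B(x,\rho)$ is a closed ball, $\Pi_R$ is the orthogonal projector onto a subspace $R$, and $e:=(0,\dots,0,1)\in\mathbb R^{n+1}$. The letters $C$ and $\kappa$ denote positive constants that may change from place to place.

## 2. Algorithm

The algorithm interleaves a slow descent procedure, which secures global convergence, with a Newton-type procedure called a sweep. Both use the following bisection.

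*Bisection.* Let $\varphi\in\{f,G\}$, $T>0$, and $\varphi(y+Td)-\varphi(y)>\beta T$. Start with the interval $[0,T]$. At its midpoint $t$, evaluate $\varphi$ at $y+td$. If the returned gradient $a$ satisfies $\langle a,d\rangle>\beta$, stop with $a$. Otherwise keep a half of the interval on which the difference quotient of $\varphi$ is largest, and repeat.

**Lemma 2.1.** *The bisection stops after finitely many evaluations.*

*Proof.* Otherwise the intervals shrink to a point $\bar t$, and their difference quotients are never smaller than the initial one, which exceeds $\beta$. Consider an endpoint $t\ne\bar t$ of a late interval. It is a former midpoint, and the piece $p$ designated at $y+td$ agrees with $\varphi$ at $y+\bar td$ too. Hence the difference quotient between $t$ and $\bar t$ is $\langle\nabla p(y+td),d\rangle+o(1)\le\beta+o(1)$. The quotient over the interval is a convex combination of at most two such quotients, a contradiction. ∎

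The descent procedure is a variant of the methods of Wolfe [20], Goldstein [10], and Mifflin [15].

**Procedure $\mathrm{Descent}(s,\epsilon)$.** Here $s$ is strictly feasible, $f(s)\le f(x^1)$, and $0<\epsilon\le1$. Set $u:=s$.

(i) Let $\xi$ be the gradient returned for $f$ at $u$.

(ii) If $\|\xi\|\le\epsilon$, stop with output $u$. Otherwise set $d:=-\xi/\|\xi\|$ and $\beta:=-\|\xi\|/2$.

(iii) If $f(u+\epsilon d)\le f(u)+\beta\epsilon$, set $u:=u+\epsilon d$ and go to (i). Otherwise bisect $f$ on the segment $[u,u+\epsilon d]$ to find $a$ with $\langle a,d\rangle>\beta$. Throughout this step, evaluate $G$ before $f$ at each point. If a point $u+td$ with $G(u+td)\ge0$ is met, abandon the work on $f$ and obtain $a$ by bisecting $G$ on $[u,u+td]$.

(iv) Replace $\xi$ by the shortest vector of the segment $[\xi,a]$ and go to (ii).

**Lemma 2.2.** *The procedure stops, at a strictly feasible $u$ with $f(u)\le f(s)$. In step (ii), $\xi$ is always a convex combination of gradients returned at points of $B(u,\epsilon)$. Gradients of $G$ occur in it only if $G$ vanishes somewhere in this ball.*

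*Proof.* Only termination needs an argument. Each move of $u$ lowers $f$ by at least $\epsilon^2/2$, so there are finitely many moves. By A1 and A2, the returned gradients are bounded by some $M$. In step (iv) we have $\langle a,\xi\rangle<\|\xi\|^2/2$, so for $\lambda\in[0,1]$

$$\|\xi+\lambda(a-\xi)\|^2\le(1-\lambda)\|\xi\|^2+4M^2\lambda^2 .$$

The choice $\lambda=\|\xi\|^2/(8M^2)$ shows that $\|\xi\|^2$ drops by at least $\epsilon^4/(16M^2)$. Thus step (iv) is executed finitely often for each $u$. ∎

A sweep works with points $w=(y,z)\in\mathbb R^n\times\mathbb R$, where the *level* $z$ estimates the optimal value. An evaluation of $f$ at $\bar y$, returning $a$ and $H$, gives the *model*

$$q(y,z):=f(\bar y)+\langle a,y-\bar y\rangle+\tfrac12\langle y-\bar y,H(y-\bar y)\rangle-z$$

with *slope* $a_q:=(a,-1)$. A model of $G$ is defined in the same way without the term $-z$, and has slope $(a,0)$. We also use the model $q_0(y,z):=z$, with slope $e$.

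The *working set* $W$ is a list of models. Let $q_W$ be the vector of these functions, $A$ the matrix whose columns are their slopes, and $P$ the orthogonal projector onto $\ker A^T$. Given a threshold $\theta$ and a number $z_0$, we say that the level is *fixed* if $\|Pe\|>\theta$, and *free* otherwise. We put

$$\big(N,\ h(w)\big):=\begin{cases}\big([A\ \ e],\ (q_W(w),\,z-z_0)\big)&\text{if the level is fixed,}\\ \big(A,\ q_W(w)\big)&\text{if it is free.}\end{cases}$$

These objects are updated whenever $W$ changes. A sweep also keeps a subspace $R$ of directions in which $w$ is considered accurate. Finally, it uses a vector $v\in\mathbb R^n$, meant to point into $\mathcal F$, which is handed on from one sweep to the next.

**Procedure $\mathrm{Sweep}(x,\Delta)$.** Here $x$ is strictly feasible and $0<\Delta\le1/4$. Set $\theta:=\Delta^{1/3}$, $z_0:=f(x)-\Delta$, $w:=(x,z_0)$, $W:=\emptyset$, and $R:=\{0\}$.

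(i) *Restoration.* Perform twice the update $w:=w-N(N^TN)^{-1}h(w)$. Write $w=(y,z)$.

(ii) *Trial point.* Set $t:=\max\{G(y),0\}+2\Delta^3$ and $\hat y:=y+tv$. If $y$ or $\hat y$ lies outside $B(x,\theta)$, stop.

If $G(\hat y)>-\Delta^3$, bisect $G$ on $[y,\hat y]$ to find $a$ with $\langle a,v\rangle>-1$, set $v:=v-a$, and stop. In this case the sweep is said to *fail*.

Otherwise evaluate $f$ at $\hat y$ and call $\hat y$ a *trial point*. Let $Q$ consist of the model of $f$ at $\hat y$, the model of $G$ at $y$ if $G(y)>0$, and $q_0$ if the level is free.

(iii) *Independent slope.* If $\|Pa_q\|>\theta$ for some $q\in Q$, append one such $q$ to $W$, set $R:=R\cap a_q^\perp$, and go to (i).

(iv) *Dependent slopes.* For each $q\in Q$ compute

$$\lambda_q:=(A^TA)^{-1}A^Ta_q,\qquad L_q:=q-\lambda_q^Tq_W,\qquad r_q:=P\nabla L_q(w).$$

Choose $q$ with the largest $\|r_q\|$ and put $r:=r_q$. Let $b$ be the projection of $\nabla^2L_q\,r$ onto $(\operatorname{range}N+R)^\perp$. If $b=0$, stop. Otherwise set

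$$w:=w-\frac{\|r\|^2}{\|b\|^2}\,b,\qquad R:=R+\operatorname{span}\{b\},$$

and go to (i).

The output is a point with the least value of $f$ among $x$ and the trial points.

A *round* begins each time step (i) is entered.

**Lemma 2.3.** *A sweep is well defined and has at most $2n+3$ rounds. Apart from the bisection in a failing sweep, a round uses at most three evaluations, nine linear systems of order at most $n+1$, and $O(n^3)$ arithmetic operations.*

*Proof.* The tests $\|Pa_q\|>\theta$ and $\|Pe\|>\theta$ keep the columns of $A$ and $N$ independent. The bisection in (ii) is applicable because $G(\hat y)>-\Delta^3$ implies $G(\hat y)-G(y)>-t$.

Since $\|Pe\|$ does not increase, a free level stays free. Hence (iii) and (iv) preserve $R\perp\operatorname{range}N$, and so $|W|+\dim R\le n+1$. Step (iii) raises $|W|$ by one and lowers $\dim R$ by at most one. Step (iv), unless it stops, raises $\dim R$ by one. Thus $2|W|+\dim R$ increases in every round but the last, and it never exceeds $2n+2$.

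With an orthonormal basis of $R$ stored, a round solves at most three systems with matrix $N^TN$ and six with its leading submatrix $A^TA$. The remaining work consists of evaluating and combining $O(n)$ quadratic functions and updating the basis. ∎

**Algorithm 2.1.**

*Data.* Set $x:=x^1$, $\epsilon:=1/16$, $\Delta:=1/4$, $\ell:=-\infty$, and $v:=0$. Initialize $\mathrm{Descent}(x,\epsilon)$.

*Step 1.* Set $\ell:=\max\{\ell,f(x)-\Delta\}$ and compute

$$x':=\mathrm{Sweep}(x,\Delta),\qquad \Delta':=\min\{\Delta,(\|x'-x\|+\Delta)^2\},\qquad x'':=\mathrm{Sweep}(x',\Delta').$$

*Step 2.* Let $D:=f(x)-f(x'')$. If $D\ge\Delta/4$, set $x:=x''$. In either case set $\Delta:=\min\{\Delta/2,\ 2D+\Delta^2\}$.

*Step 3.* Advance the current descent procedure by one evaluation. If it has not stopped, go to Step 1.

*Step 4.* Let $u$ be its output. If $f(u)<\ell$, *restart*: set $\Delta:=\sqrt\epsilon$ and $\ell:=-\infty$, and set $x:=u$ if $f(u)<f(x)$.

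*Step 5.* Set $\epsilon:=\epsilon/2$, initialize $\mathrm{Descent}(x,\epsilon)$, and go to Step 1.

A *cycle* begins each time Step 1 is entered. It is *serious* if the test in Step 2 holds, and *null* otherwise. The *iterates* $x^1,x^2,\dots$ are the successive distinct values of $x$. If there are finitely many, the last one counts as their limit. By Lemmas 2.1–2.3 the algorithm is well defined. The iterates are strictly feasible, $f(x^k)$ decreases strictly, and $f$ is evaluated only at strictly feasible points.

*Remarks.* (i) That each unsuccessful evaluation should raise a rank is the idea of the "lemma of alternatives" in [3]. Under quadratic growth a new slope may add no rank. Step (iv) then extracts a new equation from the derivative of the dependent model, in the spirit of deflation for singular equations [13]. The main work below is to show that quadratic growth makes this equation uniformly independent of the earlier ones.

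(ii) Quadratic models taken at different points are used in [8, 12, 14]. Shifting a step into the interior by a higher order amount comes from [17, 22]. The update of $v$ is the perceptron rule [16]. Fast steps are coupled with a fallback method in [3, 9].

(iii) Each cycle guesses that $f(x)-\Delta$ is a lower bound for the limiting objective value. The number $\ell$ records the largest guess, and a restart occurs when the descent procedure refutes it. The second sweep is needed only for the quadratic rate.

## 3. Global convergence

Only A1 and A2 are assumed in this section. In particular, the matrices $H_\varphi(y)$ are arbitrary. By Lemma 2.2, infinitely many descent procedures are completed. Let $(s^j,\epsilon_j)$ be the input and $u^j$ the output of the $j$th one, and let $\bar\Delta_j$ be the value of $\Delta$ when it is initialized.

**Lemma 3.1.** *The parameter $\Delta$ tends to zero, every accumulation point of $\{x^k\}$ is one of $\{s^j\}$, and $f(s^j)-f(u^j)\to0$.*

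*Proof.* Step 2 at least halves $\Delta$, and a restart sets it to $\sqrt{\epsilon_j}$, which tends to zero. This gives the first claim.

A serious step has length at most $2\Delta^{1/3}$. While the $j$th descent procedure runs, we therefore have

$$\|x-s^j\|\le2\bar\Delta_j^{1/3}\sum_{i\ge0}2^{-i/3}\le10\bar\Delta_j^{1/3}.$$

An iterate produced by a restart is itself one of the $s^j$. This gives the second claim.

If $u^j$ causes a restart, then $f(u^j)\ge f(s^{j+1})$. Otherwise $f(u^j)\ge\ell\ge f(s^j)-\bar\Delta_j$. Since $f(u^j)\le f(s^j)$ and $\{f(s^j)\}$ converges, the third claim follows. ∎

**Theorem 3.2.** *Under A1 and A2, every accumulation point $x^*$ of the iterates of Algorithm 2.1 is a Fritz John point of* (P). *It is a KKT point if MFCQ holds at $x^*$.*

*Proof.* Suppose that (1.1) fails at $x^*$. By Lemma 2.2 and the continuity of the gradients of the pieces, there are $\kappa,\rho>0$ such that $\|\xi\|\ge\kappa$ in the descent procedure whenever $u\in B(x^*,\rho)$ and $\epsilon\le\rho$.

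By Lemma 3.1, infinitely many $j$ satisfy $s^j\in B(x^*,\rho/2)$ and $\epsilon_j<\min\{\kappa,\rho\}$. For such $j$ the procedure cannot stop inside $B(x^*,\rho)$. Its moves up to the first exit from this ball have total length at least $\rho/2$, and each lowers $f$ by at least $\kappa/2$ times its length. Hence $f(s^j)-f(u^j)\ge\kappa\rho/4$, contrary to Lemma 3.1. ∎

## 4. Superlinear convergence

Let $x^*$ be an accumulation point of the iterates. Put $f^*:=f(x^*)$ and $w^*:=(x^*,f^*)$. Then $f(x^k)$ decreases to $f^*$. Throughout this section we add the following hypotheses.

*Assumption A3.* MFCQ holds at $x^*$.

*Assumption A4.* There is $\mu>0$ such that $f(y)\ge f^*+\mu\|y-x^*\|^2$ for all $y\in\mathcal F$ near $x^*$.

*Assumption A5.* The matrices $H_f(y)$ and $H_G(y)$ are bounded near $x^*$. There is a concave nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\downarrow0$, such that for $y$ near $x^*$, $\varphi\in\{f,G\}$, and $p\in\mathcal P_\varphi(x^*)$,

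$$\|\nabla p(y)-\nabla p(x^*)-H(y-x^*)\|\le\omega(\|y-x^*\|)\,\|y-x^*\|.\tag{4.1}$$

This is required for every $H$ in Clarke's generalized Jacobian $\partial\nabla p(y)$, and also for $H=H_\varphi(y)$ if $p$ is designated at $y$.

Assumption A5 holds if the gradients of the pieces are semismooth at $x^*$ and the returned matrix is within $o(1)$ of $\partial\nabla p(y)$. This covers $C^2$ pieces. We speak of the *strong case* if one can take $\omega(t)=O(t)$. It covers strongly semismooth gradients with $H_\varphi(y)\in\partial\nabla p(y)$, and in particular pieces with Lipschitz Hessians. Concavity of $\omega$ can always be arranged by enlarging it, and it gives $\omega(Ct)\le C\omega(t)$ for $C\ge1$.

We first estimate the accuracy of the models and of the descent procedure. We then analyze one sweep, show that failures and restarts cease, and deduce the rates.

For a model $q$ that comes from a piece $p$, let $a_q^*$ be $(\nabla p(x^*),-1)$ or $(\nabla p(x^*),0)$ according as $p$ belongs to $f$ or to $G$. The first lemma is a form of the familiar second order expansion of a function with a semismooth gradient.

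**Lemma 4.1.** *Let $d=y-x^*$ be small and $p\in\mathcal P_f(x^*)\cup\mathcal P_G(x^*)$. Then*

$$\big|p(y)-p(x^*)-\tfrac12\langle\nabla p(y)+\nabla p(x^*),d\rangle\big|\le\tfrac14\omega(\|d\|)\|d\|^2.\tag{4.2}$$

*If $q$ is the model of $f$ at $y$, or if $G(x^*)=0$ and $q$ is the model of $G$ at $y$, then*

$$|q(w^*)|\le\omega(\|d\|)\|d\|^2,\qquad\|\nabla q(w^*)-a_q^*\|\le\omega(\|d\|)\|d\|.\tag{4.3}$$

*Proof.* The function $\psi(t):=\langle\nabla p(x^*+td),d\rangle$ is Lipschitz. By the chain rules in [5, Theorems 2.3.10 and 2.6.6], for almost every $t$ we have $\psi'(t)=\langle Hd,d\rangle$ with some $H\in\partial\nabla p(x^*+td)$. So (4.1) gives

$$|\psi(t)-\psi(0)-t\psi'(t)|\le t\,\omega(\|d\|)\|d\|^2 .$$

The expression inside the absolute value has integral $2(p(y)-p(x^*))-\psi(0)-\psi(1)$ over $[0,1]$. This proves (4.2).

The second inequality in (4.3) is (4.1). For the first, note that $q(w^*)$ equals the expression inside the absolute value in (4.2) minus $\frac12\langle\nabla p(y)-\nabla p(x^*)-H_\varphi(y)d,d\rangle$. ∎

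The next lemma is a piecewise smooth counterpart of the isolatedness of stationary points proved in [1].

**Lemma 4.2.** *There is $C$ such that the output $u$ of a descent procedure with tolerance $\epsilon$ satisfies $f(u)-f^*\le C\epsilon$ whenever $\epsilon$ and $\|u-x^*\|$ are small enough.*

*Proof.* Put $d:=u-x^*$ and $\gamma:=f(u)-f^*\ge\mu\|d\|^2$. Regard pieces of $f$ and pieces of $G$ as distinct. By Lemma 2.2 there are a set $J$ of pieces designated in $B(u,\epsilon)$ and convex weights $\lambda_p$ with

$$\sum_{p\in J}\lambda_p\nabla p(u)=O(\epsilon).$$

If $p\in J$ is a piece of $f$, Lipschitz continuity gives $p(u)-p(x^*)=\gamma+O(\epsilon)$. If it is a piece of $G$, then $G$ vanishes somewhere in $B(u,\epsilon)$. In that case $G(x^*)=0$ and $p(u)-p(x^*)=O(\epsilon)$.

Let $V$ have the columns $\nabla p(x^*)$, $p\in J$. Then $V\lambda=O(\epsilon+\|d\|)$. By A3, the total weight $\lambda_0$ of the pieces of $f$ is therefore bounded away from zero.

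Only finitely many matrices $V$ can occur. Hence the least norm solution $\nu$ of $V\nu=V\lambda$ is $O(\epsilon+\|d\|)$. Each component of $V^Td$ equals $p(u)-p(x^*)+O(\|d\|^2)=O(\gamma+\epsilon)$. Consequently

$$\langle V\lambda,d\rangle=\langle\nu,V^Td\rangle=O\big((\epsilon+\|d\|)(\gamma+\epsilon)\big).$$

Summing (4.2) with the weights $\lambda_p$, we obtain

$$\lambda_0\gamma=O(\epsilon)+O\big(\epsilon+\|d\|+\omega(\|d\|)\big)\gamma .$$

The last term can be absorbed in the left side. ∎

The following proposition is the key step.

**Proposition 4.3.** *Fix $v$. There are $C,\bar E>0$ with the following property. Suppose that $x$ is strictly feasible,*

$$f(x)-f^*\le\Delta,\qquad E:=\|x-x^*\|+\Delta\le\bar E,$$

*and $\mathrm{Sweep}(x,\Delta)$ does not fail. Then its output $x'$ satisfies $f(x')-f^*\le C\,\omega(E)E^2$.*

*Proof.* Put $\eta:=E\sqrt{\omega(E)}$. If the claim is false, there is a sequence of nonfailing sweeps with $f(x)-f^*\le\Delta$, $E\to0$, and

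$$\big(f(\hat y)-f^*\big)/\eta^2\to\infty\quad\text{uniformly over their trial points }\hat y.\tag{4.4}$$

By Lemma 2.3 and the finiteness of the families of pieces, we may pass to a subsequence in which all sweeps have the same number of rounds, take the same branches, and meet the same pieces. The symbols $O$ and $o$ refer to this sequence.

Since $E\le\omega(E)\to0$, we have $E^3\le\eta^2$ and $E^2\le\omega(E)E\le\eta\le E$. By A4, $\mu\|x-x^*\|^2\le\Delta$. Hence $E=O(\sqrt\Delta)=o(\theta)$, while $\theta\to0$. For the analysis we replace $q_0$ by $z-f^*$, which does not affect the procedure, and we put $a^*_{q_0}:=e$.

Call a model *accurate* if

$$q(w^*)=O(\eta^2),\quad\nabla q(w^*)=a_q^*+O(\eta),\quad a_q=a_q^*+O(E),\quad\nabla^2q=O(1).$$

The model $q_0$ is accurate. By Lemma 4.1, so is every model of $f$ taken at a point $x^*+O(E)$. The same holds for $G$ if $G(x^*)=0$. Consider the following two statements about the start of a round:

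(a) $w-w^*=O(E)$ and $\Pi_R(w-w^*)=O(\eta)$;

(b) the models in $W$ are accurate, and the matrix $A^*$ with columns $a_q^*$, $q\in W$, has full column rank.

They hold in the first round, because $-\Delta\le z_0-f^*\le0$. We show that a round satisfying (a) and (b) is followed by another such round. This contradicts Lemma 2.3.

*The rank tests.* By (b), $A=A^*+O(E)$, where $A^*$ is constant along the sequence. For an accurate model, $\|Pa_q\|$ is therefore $O(E)$ if $a_q^*\in\operatorname{range}A^*$, and is bounded away from zero otherwise. Since $E=o(\theta)$ and $\theta\to0$, eventually

$$\|Pa_q\|>\theta\iff a_q^*\notin\operatorname{range}A^*.\tag{4.5}$$

Applied to $q_0$, this shows that $N$ converges to a matrix of full column rank.

*Step (i).* Initially $h(w)=O(E)$, and the Jacobian of $h$ is $N^T+O(E)$ at all points $w^*+O(E)$. Each update thus has length $O(\|h(w)\|)$ and multiplies $\|h(w)\|$ by $O(E)$. The updates are orthogonal to $R$, so (a) remains true. If the level is fixed, then $z=z_0$ exactly. After the two updates,

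$$q_W(w)=O(E^3),\qquad A^T(w-w^*)=q_W(w)-q_W(w^*)+O(E^2)=O(E^2).\tag{4.6}$$

*Step (ii).* We have $t=O(E)$. So $y$ and $\hat y$ are $x^*+O(E)$ and lie in $B(x,\theta)$. As the sweep does not fail, $\hat y$ is a trial point. If $G(y)>0$ along the sequence, then $G(x^*)=0$. Hence all models in $Q$ are accurate.

*Step (iii).* If a model is appended, (b) persists by (4.5). Statement (a) persists because the new $R$ is contained in the old one.

*Step (iv): the size of $r$.* Suppose that no model is appended. By (4.5), each $q\in Q$ has $a_q^*=A^*\lambda_q^*$ for some $\lambda_q^*$, and $\lambda_q=\lambda_q^*+O(E)$. Therefore

$$\nabla L_q(w^*)=A^*(\lambda_q^*-\lambda_q)+O(\eta)=A(\lambda_q^*-\lambda_q)+O(\eta).$$

It follows that $\nabla L_q$ is $O(E)$ at both $w^*$ and $w$, that $P\nabla L_q(w^*)=O(\eta)$, and that

$$r_q=P\,\nabla^2L_q\,(w-w^*)+O(\eta).\tag{4.7}$$

Let $\delta:=\|w-w^*\|$. By (4.6), $(I-P)(w-w^*)=O(E^2)$. Since $L_q$ is quadratic,

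$$\begin{aligned}L_q(w)-L_q(w^*)&=\tfrac12\langle\nabla L_q(w)+\nabla L_q(w^*),w-w^*\rangle\\&=\tfrac12\langle r_q,w-w^*\rangle+O(\eta\delta+E^3).\end{aligned}$$

Also $L_q(w)=q(w)+O(E^3)$ and $L_q(w^*)=O(\eta^2)$. We conclude that

$$q(w)=O(S)\quad\text{for all }q\in Q,\qquad\text{where }S:=\|r\|\delta+\eta\delta+\eta^2.\tag{4.8}$$

We apply (4.8) to each member of $Q$. If $G(y)>0$, the model of $G$ has the value $G(y)$ at $w$. As $\Delta^3\le\eta^2$, we get $t=O(S)$ in any case. The model of $f$ has the value $f(\hat y)-z+O(t)$ at $w$, so $f(\hat y)-z=O(S)$. If the level is free, then $z-f^*=q_0(w)=O(S)$. If it is fixed, then $z=z_0\le f^*\le f(\hat y)$, and again $z-f^*=O(S)$. Thus

$$t+|z-f^*|+\big(f(\hat y)-f^*\big)=O(S).\tag{4.9}$$

By (4.7), $r=O(\delta+\eta)$, so $S=O(\delta^2+\eta^2)=O(E^2)$. Comparing (4.9) with (4.4) gives $\eta=o(\delta)$. On the other hand, A4 and (4.9) give

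$$\delta\le\|\hat y-x^*\|+t\|v\|+|z-f^*|=O(\sqrt S).$$

Hence $\delta^2=O(\|r\|\delta)+o(\delta^2)$, and for some constant $\kappa$,

$$\|r\|\ge\kappa\delta>0.\tag{4.10}$$

*Step (iv): the update.* By (4.6) and (4.9), $N^T(w-w^*)=O(E^2)=O(\eta)$. Together with (a), this places $w-w^*$ within $O(\eta)$ of $(\operatorname{range}N+R)^\perp$. Using $Pr=r$ and (4.7), we obtain for the chosen $q$

$$\langle b,w-w^*\rangle=\langle\nabla^2L_q\,r,w-w^*\rangle+O(\eta\|r\|)=\|r\|^2+O(\eta\|r\|).\tag{4.11}$$

Since $\eta=o(\|r\|)$, this yields $\|b\|\delta\ge\|r\|^2/2$. By (4.10), $\|b\|\ge\kappa\|r\|/2>0$, so the sweep does not stop. The update has length $\|r\|^2/\|b\|=O(\|r\|)=O(E)$. By (4.11), the new point $w^+$ satisfies

$$\langle b,w^+-w^*\rangle=O(\eta\|r\|)=O(\eta\|b\|).$$

As $b\perp R$, statement (a) holds for $w^+$ and $R+\operatorname{span}\{b\}$. Statement (b) is unchanged. This completes the induction. ∎

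We return to Algorithm 2.1.

**Proposition 4.4.** *The sequences $\{x^k\}$ and $\{u^j\}$ converge to $x^*$. Only finitely many sweeps fail, so $v$ is eventually constant.*

*Proof.* Let A4 hold on $B(x^*,\rho)$, and set

$$U:=\{y\in\mathcal F\cap B(x^*,\rho)\mid f(y)\le f^*+\mu\rho^2/4\}\subseteq B(x^*,\rho/2).$$

A feasible move from $U$ that has length at most $\rho/2$ and does not increase $f$ ends in $U$. By Lemma 3.1 there is $j$ such that $s^j\in U$ and $\max\{\epsilon,2\Delta^{1/3}\}\le\rho/2$ from then on. All later values of $x$ and $u$ are reached from $s^j$ by such moves, so they lie in $U$. Since $f(x^k)$ and $f(u^j)$ tend to $f^*$, convergence follows from A4.

A failure involves only points within $2\Delta^{1/3}$ of the current iterate, and these points tend to $x^*$. If $G(x^*)<0$, failures therefore cease. Suppose $G(x^*)=0$, and let $M$ bound the gradients returned near $x^*$. By A3 there is $v^*$ such that $\langle a,v^*\rangle\le-(M^2+3)/2$ for every gradient $a$ returned for $G$ near $x^*$. At a late failure we also have $\langle a,v\rangle>-1$, so

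$$\|v-a-v^*\|^2=\|v-v^*\|^2-2\langle a,v\rangle+2\langle a,v^*\rangle+\|a\|^2\le\|v-v^*\|^2-1.$$

This can happen only finitely often. ∎

For a given cycle, let $x$ and $\Delta$ denote the values at its start, and write

$$\gamma:=f(x)-f^*,\qquad\gamma'':=f(x'')-f^*,\qquad E:=\|x-x^*\|+\Delta .$$

In late cycles $0\le\gamma''\le\gamma$, and $D=\gamma-\gamma''$. We call the cycle *valid* if $\gamma\le\Delta$.

**Lemma 4.5.** *In all sufficiently late valid cycles,*

$$\gamma''\le C\omega(E)E^2,\qquad\text{and in the strong case}\quad\gamma''\le CE^4.\tag{4.12}$$

*Consequently*

$$\gamma''\le\sigma(\Delta)(\gamma+\Delta^2)\le2\sigma(\Delta)\Delta,\tag{4.13}$$

*where $\sigma(\Delta)=C\omega(\sqrt\Delta)$ in general and $\sigma(\Delta)=C\Delta$ in the strong case.*

*Proof.* By Propositions 4.3 and 4.4, $\gamma''\le f(x')-f^*\le C\omega(E)E^2$.

In the strong case, $f(x')-f^*=O(E^3)$, and A4 gives $\|x'-x^*\|=O(E^{3/2})$. Hence $E/2\le\|x'-x\|+\Delta\le2E$, and

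$$f(x')-f^*\le\min\{\Delta,E^2/4\}\le\Delta'\le4E^2 .$$

Proposition 4.3 thus applies to the second sweep, with $\|x'-x^*\|+\Delta'=O(E^{3/2})$. It gives $\gamma''=O(E^{9/2})$.

Finally, $E^2\le2\gamma/\mu+2\Delta^2=O(\Delta)$, so (4.13) follows from (4.12). ∎

**Proposition 4.6.** *There are finitely many restarts, and all sufficiently late cycles are valid. In every sufficiently late null cycle, $\gamma\le\Delta/3$.*

*Proof.* Consider a valid cycle so late that (4.13) holds with $\sigma:=\sigma(\Delta)\le1/24$. Then $\gamma''\le\Delta/12$. If the cycle is null, $\gamma=D+\gamma''\le\Delta/3$. Whether it is null or serious, the value of $f(x)-f^*$ after Step 2 is thus at most $\min\{\Delta/2,\gamma\}$. Moreover,

$$2D+\Delta^2\ge2(1-\sigma)\gamma+(1-2\sigma)\Delta^2\ge\gamma .$$

So the next cycle is valid, provided that no restart intervenes.

After a late restart, Lemma 4.2 gives $f(x)-f^*\le C\epsilon_j\le\sqrt{\epsilon_j}=\Delta$, and $\ell=-\infty$. By induction, all later cycles are valid and have $\ell\le f^*$. Indeed, these inequalities rule out a further restart, because late outputs $u$ satisfy $f(u)\ge f^*$. Hence the number of restarts is finite.

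Once restarts have ceased, $\ell$ is nondecreasing, and $\ell\le f(u^j)$ at each visit to Step 4. Since $f(u^j)\to f^*$, we get $\ell\le f^*$ throughout. By Step 1, every such cycle is valid. ∎

**Theorem 4.7.** *Let A1 and A2 hold, and let A3–A5 hold at an accumulation point $x^*$ of the iterates of Algorithm 2.1. Then either the sequence of iterates is finite and ends at $x^*$, or it converges to $x^*$ with*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*If in addition $\omega(t)=O(t)$, then*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).$$

*Proof.* Convergence was shown in Proposition 4.4. By Proposition 4.6, for large $k$ the iterate $x^{k+1}$ is the point $x''$ of a valid serious cycle with $x=x^k$. In that cycle,

$$\Delta\le4D\le4\gamma=O(\|x^k-x^*\|),$$

so $E=O(\|x^k-x^*\|)$. Since $\mu\|x^{k+1}-x^*\|^2\le\gamma''$, both rates follow from (4.12). ∎

A rate in terms of iterates could conceal many null cycles. The next theorem counts all the work.

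**Theorem 4.8.** *Under A1–A5, the following statements hold.*

(i) *Every sufficiently late cycle uses at most $12n+19$ evaluations and $36n+54$ linear systems of order at most $n+1$.*

(ii) *As $\tau\downarrow0$, the number of cycles needed to reach $\|x-x^*\|\le\tau$ is $o(\log(1/\tau))$. If $\omega(t)=O(t)$, it is at most $3\log_2\log(1/\tau)+O(1)$. The additive constant depends on the problem and on $x^1$.*

(iii) *If $G(x^*)=0$, then for large $k$ at most five cycles lead from $x^k$ to $x^{k+1}$.*

*Proof.* Statement (i) follows from Lemma 2.3 and Proposition 4.4.

For (ii), let $\Delta_0,\Delta_1,\dots$ be the parameters of consecutive late cycles, numbered $0,1,\dots$. They decrease, since there are no restarts. If cycles 0 and 1 are both null, they have the same $\gamma$. Then $\Delta_1\le2\gamma+\Delta_0^2$ and $\gamma\le\Delta_1/3$, whence

$$\Delta_1\le3\Delta_0^2.\tag{4.14}$$

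If instead cycle $i\in\{0,1\}$ is serious, then by (4.13) the next cycle has $\gamma\le2\sigma(\Delta_0)\Delta_0$. Step 2 of that cycle gives $\Delta_{i+2}\le4\sigma(\Delta_0)\Delta_0+\Delta_0^2$. In all cases,

$$\Delta_3\le\big(4\sigma(\Delta_0)+3\Delta_0\big)\Delta_0 .$$

The right side is $o(\Delta_0)$, and it is $O(\Delta_0^2)$ in the strong case. Since $\mu\|x-x^*\|^2\le\Delta$ in a valid cycle, (ii) follows.

For (iii), let $x^k$ be produced by a late serious cycle with parameter $\Delta$. It is a trial point of one of the two sweeps, and $\Delta'\ge\Delta^2$. Hence $G(x^k)\le-\Delta^6$. Lipschitz continuity of $G$ and A4 give $f(x^k)-f^*\ge\kappa\Delta^{12}$. If the next five cycles were null, then by (4.14) the parameter of the fifth would be at most $3^{15}\Delta^{16}$. For small $\Delta$ that cycle would not be valid, contrary to Proposition 4.6. ∎

## 5. An example and a lower bound

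To see the reach of the assumptions, consider

$$\min\ x_3+\big|x_2-|x_1|\big|\quad\text{s.t.}\quad\pm\big(x_1|x_1|-x_2|x_2|\big)\le x_3,\quad\pm2x_1x_2\le x_3 .$$

Feasible points satisfy

$$f(x)\ge x_3\ge\max\{|x_1^2-x_2^2|,2|x_1x_2|\}\ge(x_1^2+x_2^2)/\sqrt2 .$$

So the level sets are bounded, and quadratic growth holds at the solution $x^*=0$. All four constraint gradients equal $(0,0,-1)$ there, so MFCQ holds and LICQ fails. The pieces have piecewise affine gradients, so the strong case of A5 holds with exact generalized Hessians. Two constraints are not $C^2$. The objective has concave kinks arbitrarily near $x^*$, so it is not a maximum of smooth functions.

Now delete the second term of the objective and replace $x_i|x_i|$ by $x_i^2$. The resulting smooth problem still satisfies A3–A5 at the origin. Every Lagrangian Hessian has trace zero on the critical plane $x_3=0$, so no multiplier satisfies the second order sufficient condition.

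We finish by showing that the factor $n$ in Theorem 4.8 cannot be avoided with the information allowed by A2. The proof is a resisting oracle argument.

**Proposition 5.1.** *Consider any deterministic method that learns about* (P) *only through evaluations. For every $n\ge1$ there is a convex problem satisfying A1 and A2, with a unique solution $x^*$ at which A3–A5 hold with $\omega(t)=O(t)$, that has the following property. As $\tau\downarrow0$, the method makes at least $n\log_3\log(1/\tau)-O(1)$ evaluations before it evaluates at a point of $B(x^*,\tau)$.*

*Proof.* Take $G(x)=\|x\|^2-1$ and $x^1=0$. Let $a_0,\dots,a_n$ be unit vectors with $\langle a_i,a_j\rangle=-1/n$ for $i\ne j$. Their convex hull contains $B(0,1/n)$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to 1 for $\|x\|\le1/2$ and to 0 for $\|x\|\ge1$. Let $K\ge1$ bound its derivatives up to order three. We construct

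$$f=\max_ip_i,\qquad p_i(x)=\langle a_i,x\rangle+\tfrac12\|x\|^2-b_i(x).$$

The maximal piece of least index is designated, and exact Hessians are returned.

Start with $b_i=0$, $c_0=0$, and $\rho_0=1/(4Kn)$, and put $\rho_{s+1}:=\rho_s^3/(2n)$. At stage $s$ we maintain three properties: each $b_i$ is constant on $B(c_s,\rho_s)$, all $p_i$ agree at $c_s$, and the first $sn$ evaluation points are at distance at least $\rho_s$ from $c_s$.

Run the method for $n$ more evaluations on the current function. Some piece $p_i$ is designated in none of them. The open balls of radius $\rho_{s+1}$ around the $n+1$ points

$$c_s+\lambda a_i,\qquad\lambda\in\{0,\rho_s^3/n,2\rho_s^3/n,\dots,\rho_s^3\},$$

are disjoint. One of them therefore contains none of the $n$ new points. Let $c_{s+1}=c_s+\lambda a_i$ be its center, and add to $b_i$ the function

$$(1+1/n)\,\lambda\,\chi\big((x-c_s)/\rho_s\big).$$

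This function and its derivatives vanish at the first $sn$ points. At the $n$ new points it can only lower a piece that was not returned. Hence no previous answer changes. All pieces now agree at $c_{s+1}$, and $B(c_{s+1},\rho_{s+1})\subset B(c_s,\rho_s/2)$. So the three properties hold at stage $s+1$.

The derivative of order $l\le3$ of the function added at stage $s$ is bounded by $2K\rho_s^{3-l}$. For $l\ge1$, these derivatives are nonzero on disjoint sets for different $s$. The pieces therefore converge in $C^2$. At every stage and in the limit, they have Lipschitz Hessians bounded below by $\frac12I$. The limit function gives the same answers as were given during the construction.

Since $\|c_s\|<1/n$, we have $0\in\operatorname{conv}\{a_i+c_s\}$, so $c_s$ minimizes the function of stage $s$. Thus $x^*:=\lim c_s$ is the unique minimizer of the limit function. It is strictly feasible, and the stated assumptions hold. As $\|x^*-c_s\|\le\rho_s/2$, the first $sn$ evaluation points are at distance at least $\rho_s/2$ from $x^*$. Since $\log(1/\rho_s)=O(3^s)$, the claim follows. ∎

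## 6. Conclusion

We have given a feasible descent method based on linear equations for problems whose data are continuous selections of finitely many pieces with semismooth gradients. Under MFCQ and quadratic growth at an accumulation point, it converges Q-superlinearly. In the strong case it converges Q-quadratically, and its asymptotic number of evaluations is optimal among deterministic methods up to an absolute factor.

The results are asymptotic and assume exact arithmetic. We do not bound the work done before the fast phase begins, and we report no numerical experiments. Finiteness of the set of pieces is essential to the rank test (4.5). Whether a similar method exists for semidefinite or semi-infinite constraints is not settled here.
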